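# Deterministic Plans and Locality for Traffic Equilibrium under Independent Link Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract** In general, no single route flow is a traffic equilibrium in every scenario. We ask how much of the flow can nevertheless be fixed in advance. The network is arbitrary, demands are given, route costs are additive, link times are separable and at least one, and links are disrupted independently. We fix every $R$th node of each trip beforehand and let the drivers reach equilibrium between these waypoints. If the link times satisfy a joint Lipschitz condition in the flow and in Gaussian parameters, one such plan has expected relative Wardrop gap $O(\sqrt{\log b(R)/R})$, where $b(R)$ is the largest number of nodes in a ball of radius $R$. The constant does not depend on the network, and the order is optimal. For BPR times whose coefficients have arbitrary distributions on a fixed positive interval, we prove a cube-root bound on the loss in potential, plus a term for heavily loaded links. If all simple paths are available and the network has polynomial growth, the equilibrium is determined on average by nearby disruptions, with a polynomially decaying error, plus the same term in the BPR case. Both conclusions fail on a bounded-degree network of exponential growth.

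**Keywords** Stochastic nonlinear complementarity problem · Traffic equilibrium under uncertainty · Expected residual · Concentration of measure · Locality

## 1 Introduction

We study the *stochastic nonlinear complementarity problem* (SNCP)

$$x\ge 0,\quad F(x,\omega)\ge 0,\quad x^TF(x,\omega)=0,\qquad \omega\in\Omega, \tag{1}$$

that describes the traffic equilibrium problem (TEP) under uncertainty. In the model of Zhang and Chen [1],

$$x=\begin{pmatrix}h\\u\end{pmatrix},\qquad F(x,\omega)=\begin{pmatrix}C(h,\omega)-\Gamma^Tu\\ \Gamma h-d\end{pmatrix}. \tag{2}$$

Here $h$ and $C$ are the route flows and costs, $d$ and $u$ are the demands and costs of the origin-destination (OD) pairs, and $\Gamma$ is the OD pair-route incidence matrix.

Since (1) is usually unsolvable, it is replaced by the *expected value* (EV) formulation [2] or by *expected residual minimization* (ERM) [3]. Zhang and Chen proved that the ERM problem for (2) has solutions. Their aim was a flow pattern that can be chosen before $\omega$ is known and stays near the equilibrium of the realized scenario. Later work developed this model [4], used gap functions as residuals [5], and allowed part of the decision to depend on $\omega$ [6, 7].

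These formulations leave a basic question open: which part of a traffic flow can be fixed in advance with a *small* residual? The route flow itself cannot. Its relative gap may stay bounded away from zero however long the trips are (Example 2.1).

We answer the question for additive route costs, separable link times bounded below by one, and independent link disruptions. Routes are grouped into classes, and a *plan* fixes the total flow of each class. Drivers reach equilibrium within their classes after $\omega$ is revealed. Let $b(R)$ be the largest number of nodes in a ball of radius $R$.

(i) Group routes by their nodes in positions $R,2R,\dots$. Under the Lipschitz Assumption A1 below, one deterministic plan has expected relative gap at most $8\beta\sqrt{\log(2b(R))/R}$, where $\beta$ measures the disruptions (Theorem 3.1). For each OD pair with long trips, one deterministic cost satisfies the Wardrop conditions approximately, with high probability. The gap bound is optimal up to an absolute constant.

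(ii) For any grouping, the loss in Beckmann's potential is controlled by the mutual information between $\omega$ and the class of a single driver. The exponent is $1/2$ under A1 (Theorem 4.1). It is $1/3$ for the BPR times of Assumption A2, whose distributions may be discrete, with an additional term for heavily loaded links (Theorem 4.2).

(iii) If all simple paths are available, the network can be cut into zones of radius less than $\ell$ that react only to their own disruptions (Theorem 5.1). Under polynomial growth and up to logarithms, the relative loss is $O(\ell^{-1/2})$ under A1, and $O(\ell^{-1/3})$ plus the heavy-link term under A2. Bounded degree alone is not enough (Example 5.1).

Demands are deterministic in these theorems. Corollary 4.2 extends the bounds on the loss to independent random demands.

The closest earlier work is that of Aldous [8]. He considers the square torus with uniform demand, i.i.d. quadratic costs and an imposed bound on link flows. He proves that the rescaled optimal cost converges, by showing that a skeleton chosen independently of the costs is asymptotically optimal. The idea of a fixed skeleton with local reoptimization is his, as is the combination of discretization, concentration and convexity behind Theorem 4.2. His limit theorem has no rate and relies on the lattice and on stationarity. Gladbach, Maas and Portinale [9] prove qualitative limits for flows with costs of linear growth on stationary graphs. Rebeschini and Tatikonda [10] study locality for a single commodity with smooth, strongly convex costs and no sign constraints, and prove decay of correlation on expanders.

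To our knowledge, bounds such as (i)–(iii) were not known for multicommodity equilibria on general networks. Our proofs also use ideas from first-passage percolation, which is the uncongested case: Kesten's linear variance bound [11] and Alexander's counting of skeletons [12]. Mutual information is used to bound a selection effect as in Russo and Zou [13].

Section 2 introduces plans and gives the lower bound. Section 3 treats waypoint plans, Sect. 4 proves the information bounds, and Sect. 5 applies them to locality.

We use the following notation. The network $[\mathcal N,\mathcal A]$ is a finite directed graph without loops or parallel links. Distances count links and ignore their direction. We write $U(x,\rho)$ for the set of nodes within distance $\rho$ of $x$, so that $b(\rho)=\max_x|U(x,\rho)|$. Each OD pair $i\in\mathcal I$ has distinct endpoints, a demand $d_i>0$, and a nonempty set $\mathcal R_i$ of available routes, which are simple paths. The number of links of a route $r$ is $|r|$. The link flow of $h$ is $v=\Delta h$. The norm $\|\cdot\|$ is Euclidean, $z_+=\max(z,0)$, and $\mathrm{KL}$ denotes relative entropy.

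Throughout, the components of $\omega=(\omega_a)_{a\in\mathcal A}$ are independent, with joint law $\mathcal P$. The link time $t_a(v_a,\omega_a)$ is continuous, nondecreasing in $v_a$, and at least $1$. The cost of a route is the sum of its link times. Each theorem uses one of the following assumptions.

**Assumption A1** Each $\omega_a$ is a standard Gaussian vector. There are $\Lambda,\beta>0$ such that, for all links and all arguments,

$$t_a(v,\omega_a)-t_a(v',\omega_a')\le\big(\Lambda(v-v')+\beta\|\omega_a-\omega_a'\|\big)_+ . \tag{3}$$

**Assumption A2** There are $p\ge1$ and $\Lambda\ge1$ such that $t_a(v,\omega_a)=\alpha_a+\gamma_av^p$, where $\omega_a=(\alpha_a,\gamma_a)$ has an arbitrary distribution on $[1,\Lambda]\times[1/\Lambda,\Lambda]$.

Under A2 we put $q=p+1$, and $c$ denotes constants that depend only on $p$ and $\Lambda$.

**Remark 1.1** Uniform and truncated normal variables are Lipschitz functions of a Gaussian variable, so A1 allows such data. For a continuous, piecewise smooth $t_a$, condition (3) holds if

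$$0\le\partial_vt_a\le\Lambda,\qquad \|\nabla_\omega t_a\|\le(\beta/\Lambda)\,\partial_vt_a .$$

Indeed, these inequalities give $t_a(v,\omega_a)\le t_a(v+\beta\|\omega_a-\omega_a'\|/\Lambda,\omega_a')$.

One example is an additive Lipschitz disruption of a link time whose slope lies between two positive constants. Another is the BPR time $t_a^0(1+0.15(v/c_a(\omega_a))^4)$ of [1] on an interval $[0,\bar v]$, continued linearly with a slope $\Lambda$ that bounds its slopes there. If $\log c_a$ is $s$-Lipschitz, we may take $\beta=\Lambda\bar vs$. The continuation leaves unchanged every equilibrium with link flows at most $\bar v$. Assumption A2 covers the unmodified BPR time, including the two-point capacities of [1, Example 4.1].

## 2 Plans for TEP under Uncertainty

This section defines plans and two measures of their quality, and shows by an example what accuracy is possible.

The Wardrop equilibria of scenario $\omega$ are the feasible flows that minimize the potential [14]

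$$B(v,\omega)=\sum_{a}\int_0^{v_a}t_a(s,\omega_a)\,ds .$$

Let $Z(\omega)$ be the minimum. Let $h^*$, $v^*$ and $t^*$ be the equilibrium route flows, link flows and link times, regarded as functions of $\omega$. Whenever a minimizer is not unique, we choose the link flow of least norm and then the route flow of least norm. These choices are measurable. Put

$$T^*=E\langle t^*,v^*\rangle,\qquad V=E\sum_av_a^* .$$

**Definition 2.1** A *classification* consists of a partition $\mathcal S_i$ of each $\mathcal R_i$ into classes $\sigma$. A *plan* is a deterministic vector $H=(H_\sigma)\ge0$ with $\sum_{\sigma\in\mathcal S_i}H_\sigma=d_i$ for every $i$.

For any $H\ge0$, let

$$W(H,\omega)=\min\Big\{B(\Delta h,\omega):\ h\ge0,\ \sum_{r\in\sigma}h_r=H_\sigma\ \text{for all }\sigma\Big\}. \tag{4}$$

This function is convex and continuous in $H$. Denote the minimizing flows and their link times by $h^H$, $v^H$ and $t^H$. Define the class cost

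$$C_\sigma(H,\omega)=\min_{r\in\sigma}\sum_{a\in r}t_a^H(\omega).$$

By the optimality conditions of (4), every used route of $\sigma$ costs $C_\sigma(H,\omega)$.

Replacing routes by classes in (2) gives an SNCP in $x=(H,u)$, which we call the *class SNCP*. It is a two-stage problem in the sense of [6, 7]. When every class is a single route, it is the original problem.

**Definition 2.2** The *total travel time*, the *expected gap* and the *loss* of a plan are

$$T(H)=E\langle t^H,v^H\rangle,\qquad G(H)=T(H)-\sum_id_i\,E\min_{\sigma\in\mathcal S_i}C_\sigma(H,\omega),\qquad L(H)=E\,W(H,\omega)-E\,Z(\omega).$$

Thus $G$ is an ERM objective with the Wardrop gap as residual. It compares each driver with the best of *all* available routes in the realized scenario. We call $G(H)/T(H)$ the expected relative gap. The class flows of the equilibrium are written $H_\sigma^*(\omega)=\sum_{r\in\sigma}h_r^*(\omega)$.

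**Proposition 2.1** *Suppose that A1 or A2 holds. Every plan satisfies $V\le\min(T^*,T(H))$ and*

$$L(H)\le E\langle t^H,v^H-v^*\rangle\le T(H)-E\sum_\sigma H_\sigma^*C_\sigma(H,\omega)\le G(H). \tag{5}$$

*Moreover,*

$$E\|t^H-t^*\|^2\le2\Lambda L(H)\ \ \text{under A1},\qquad E\sum_a|v_a^H-v_a^*|^q\le q\Lambda L(H)\ \ \text{under A2}. \tag{6}$$

*Proof* Every link flow satisfies $\sum_av_a\le B(v,\omega)\le\langle t(v,\omega),v\rangle$. Since $Z\le W$, the first assertion follows. The first inequality in (5) is the convexity of $B$. The other two follow from

$$\langle t^H,v^*\rangle\ge\sum_\sigma H^*_\sigma C_\sigma\ge\sum_id_i\min_{\sigma\in\mathcal S_i}C_\sigma .$$

For any feasible $v$ we have $\langle t^*,v-v^*\rangle\ge0$. Hence

$$B(v,\omega)-Z(\omega)\ge\sum_a\int_{v_a^*}^{v_a}\big(t_a(s,\omega_a)-t_a^*\big)\,ds .$$

Under A1, $t_a$ is nondecreasing and $\Lambda$-Lipschitz in the flow, so each integral is at least $(t_a(v_a,\omega_a)-t_a^*)^2/(2\Lambda)$. Under A2, we have $|s^p-(v_a^*)^p|\ge|s-v_a^*|^p$, so each integral is at least $|v_a-v_a^*|^q/(q\Lambda)$. □

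**Definition 2.3** Let $R\ge1$ be an integer. The *waypoints* of a route $r$ with nodes $x_0,\dots,x_{|r|}$ are $x_R,x_{2R},\dots,x_{kR}$, where $k$ is the largest integer with $kR<|r|$. Two routes of an OD pair belong to the same *$R$-waypoint class* if they have the same sequence of waypoints. We put

$$\eta=\frac{\log(2b(R))}{R}.$$

An OD pair has at most $b(R)^k$ classes with $k$ waypoints. For $R=1$, a plan is a deterministic route flow.

**Example 2.1** Let $2\le m\le e^R$. A stage consists of $m$ internally disjoint branches, each with $2R$ links, between two junctions. Join $n$ stages in series and send one unit of demand from end to end, with all paths available. Let

$$t_a=1+\beta\xi_a+\Lambda v_a,\qquad \beta,\Lambda\in(0,1],$$

where $\xi_a$ is the standard normal distribution function evaluated at a scalar $\omega_a$. Then $\xi_a$ is uniform on $[0,1]$ and A1 holds. Every $R$-waypoint class is a single route. Hence every plan satisfies

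$$E\,W(H,\omega)\ge2Rn(1+\beta/2),\qquad T(H)\le6Rn .$$

Let $Y_j$ be the sum of $\xi_a-\frac12$ along branch $j$ of one stage. By symmetry and the central limit theorem, there is $c_0>0$ such that, for every $s\ge 1$, a sum of $s$ such terms is at most $-c_0\sqrt s$ with probability at least $1/4$. Split a branch into $k=\lceil\log_4m\rceil\le R$ blocks of at least $R/k$ links. This gives

$$\mathcal P\{Y_j\le-c_0\sqrt{kR}\}\ge4^{-k}\ge\frac1{4m}.$$

With probability at least $(1-e^{-1/8})/2$, we have $Y_1\ge0$ while this event occurs for some $j>1$. Therefore

$$E\min_jY_j=-E\big(Y_1-\min_{j>1}Y_j\big)_+\le-c_1\sqrt{R\log m}.$$

Sending all traffic along the best branch of each stage shows that

$$E\,Z\le2Rn(1+\beta/2)-c_1\beta n\sqrt{R\log m}+\Lambda Rn .$$

For small $\Lambda$, every plan thus satisfies

$$G(H)\ge L(H)\ge c_2\,\beta\sqrt{\frac{\log m}{R}}\;T(H), \tag{7}$$

where $c_1,c_2>0$ are absolute constants.

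With $R=1$ and $m=2$, the relative gap of every deterministic route flow meeting the demand is bounded below, uniformly in $n$. If $m\ge R$, then $b(R)\le1+2mR$ shows that the right side of (7) has the order $\beta\sqrt\eta\,T(H)$.

## 3 Approximate Solution of the SNCP by Waypoint Plans

Assumption A1 holds throughout this section. We first prove that class costs are concentrated for every classification. We then show that the EV solution of the waypoint SNCP attains the order in (7).

### 3.1 Concentration of Class Costs

**Proposition 3.1** *There is a plan $H$ that minimizes $E\,W(\cdot,\omega)$. For this plan put $\mu_\sigma=E\,C_\sigma(H,\omega)$ and $u_i=\min_{\sigma\in\mathcal S_i}\mu_\sigma$. Then $\mu_\sigma=u_i$ whenever $\sigma\in\mathcal S_i$ and $H_\sigma>0$. In particular, $(H,u)$ solves the EV formulation of the class SNCP, and $T(H)=\sum_id_iu_i$.*

*Proof* The plans form a compact set. On this set, $W(\cdot,\omega)$ is continuous and bounded by a multiple of $1+\|\omega\|$. So a minimizer exists.

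Let $H_\sigma>0$, and let $\sigma'$ be another class of the same OD pair. In each scenario, move a fraction $s$ of the flow on every route of $\sigma$ to a cheapest route of $\sigma'$. The new class flows do not depend on $\omega$, so they form a plan. The potential increases by at most

$$sH_\sigma(C_{\sigma'}-C_\sigma)+\tfrac12\Lambda|\mathcal A|s^2H_\sigma^2 .$$

Taking expectations and letting $s\downarrow0$ gives $\mu_{\sigma'}\ge\mu_\sigma$. Finally, $T(H)=\sum_\sigma H_\sigma\mu_\sigma=\sum_id_iu_i$. □

We call $H$ the *EV plan*. Its link times are dependent, because traffic reacts to every disruption. The next lemma shows that this reaction has a Lipschitz constant independent of the network. The proof is a monotonicity argument of the kind used in sensitivity analysis [15].

**Lemma 3.1** *For every plan, $\|t^H(\omega)-t^H(\omega')\|\le\beta\|\omega-\omega'\|$.*

*Proof* Put $\tau=t^H(\omega)-t^H(\omega')$ and $y=v^H(\omega)-v^H(\omega')$. The two problems (4) have the same feasible set, so adding their variational inequalities gives $\langle\tau,y\rangle\le0$. Apply (3), with the scenarios interchanged if $\tau_a<0$, and multiply by $|\tau_a|$. We obtain

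$$\tau_a^2\le\Lambda\tau_ay_a+\beta|\tau_a|\,\|\omega_a-\omega_a'\| .$$

Summation gives $\|\tau\|^2\le\beta\|\tau\|\,\|\omega-\omega'\|$. □

**Lemma 3.2** *Fix a plan and a class. Write $C=C_\sigma(H,\cdot)$ and $\mu=EC$. Then*

$$\log Ee^{\lambda C}\le\frac{\lambda\mu}{1-\lambda\beta^2/2}\qquad\text{for all real }\lambda<2/\beta^2. \tag{8}$$

*Consequently, $\operatorname{Var}C\le\beta^2\mu$ and*

$$\mathcal P\{|C-\mu|>\varepsilon\mu\}\le2\exp\Big(-\frac{\varepsilon^2\mu}{3\beta^2}\Big),\qquad0<\varepsilon<1 . \tag{9}$$

*Proof* Let $r$ attain the minimum that defines $C(\omega)$. Link times are at least one, so $|r|\le C(\omega)$. By Lemma 3.1,

$$C(\omega')-C(\omega)\le\sum_{a\in r}\big(t_a^H(\omega')-t_a^H(\omega)\big)\le\beta\sqrt{|r|}\,\|\omega'-\omega\| .$$

Thus $C$ is Lipschitz, and $\|\nabla C\|^2\le\beta^2C$ almost everywhere.

We now use Herbst's argument. The Gaussian logarithmic Sobolev inequality [16, Chap. 5] states that

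$$E[f^2\log f^2]-Ef^2\,\log Ef^2\le2E\|\nabla f\|^2 .$$

Apply it to $f=e^{\lambda C/2}$ and put $\varphi(\lambda)=\log Ee^{\lambda C}$. The result is $\lambda\varphi'-\varphi\le\frac12\beta^2\lambda^2\varphi'$. Hence $\varphi(\lambda)/\lambda-\frac12\beta^2\varphi(\lambda)$ is nonincreasing, with limit $\mu$ at $\lambda=0$. Multiplication by $\lambda$ gives $(1-\lambda\beta^2/2)\varphi(\lambda)\le\lambda\mu$ for both signs of $\lambda$. This is (8), and its terms of second order at $\lambda=0$ give the variance bound.

For $z=1\pm\varepsilon$, choose $\lambda$ with $1-\lambda\beta^2/2=z^{-1/2}$. Markov's inequality bounds the corresponding tail by $\exp(-2\mu(\sqrt z-1)^2/\beta^2)$. Since $(\sqrt z-1)^2\ge\varepsilon^2/6$, we obtain (9). □

**Remark 3.1** Take one class for each OD pair. Then Lemma 3.2 applies to the equilibrium cost $u_i^*(\omega)$ itself. So $\operatorname{Var}u_i^*\le\beta^2Eu_i^*$ for every OD pair of every network satisfying A1.

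### 3.2 The Residual of the EV Plan

**Theorem 3.1** *Suppose that A1 holds, and let $(H,u)$ be given by Proposition 3.1 for the $R$-waypoint classes.*

(i) *Let $\beta\sqrt{6\eta}\le\varepsilon<1$ and $i\in\mathcal I$. With probability at least*
$$1-4\exp\Big(-\frac{\varepsilon^2u_i}{6\beta^2}\Big),$$
*under the link times $t^H(\omega)$, every route in $\mathcal R_i$ costs at least $(1-\varepsilon)u_i$ and every used route in $\mathcal R_i$ costs at most $(1+\varepsilon)u_i$.*

(ii) *We have*
$$G(H)\le8\beta\sqrt\eta\;T(H),\qquad E\|t^H-t^*\|^2\le16\Lambda\beta\sqrt\eta\;T(H).$$

*Proof* (i) Write $b=b(R)\ge2$. A class $\sigma\in\mathcal S_i$ with $k$ waypoints has $\mu_\sigma\ge kR$ and $\mu_\sigma\ge u_i$. Hence $\mu_\sigma\ge(u_i+kR)/2$. By (9), the probability that $|C_\sigma-\mu_\sigma|>\varepsilon\mu_\sigma$ for some $\sigma\in\mathcal S_i$ is at most

$$2\exp\Big(-\frac{\varepsilon^2u_i}{6\beta^2}\Big)\sum_{k\ge0}b^k\exp\Big(-\frac{\varepsilon^2kR}{6\beta^2}\Big).$$

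The choice of $\varepsilon$ makes the $k$th term of the sum at most $2^{-k}$. Outside this event, every class costs at least $(1-\varepsilon)u_i$. A class with $H_\sigma>0$ has $\mu_\sigma=u_i$, so its used routes cost at most $(1+\varepsilon)u_i$.

(ii) Put $g_i=u_i-E\min_{\sigma\in\mathcal S_i}C_\sigma$. Then $G(H)=\sum_id_ig_i$, so it suffices to prove $g_i\le8\beta\sqrt\eta\,u_i$.

First suppose that $u_i\ge R/2$. Put $\varepsilon_0=\beta\sqrt{6\eta}$. The variable $1-\min_\sigma C_\sigma/u_i$ is less than one, so integrating the bound in (i) gives

$$\frac{g_i}{u_i}\le\varepsilon_0+4\int_0^\infty\exp\Big(-\frac{(\varepsilon_0^2+s^2)R}{12\beta^2}\Big)ds=\varepsilon_0+\frac{4\beta}{\sqrt{2b}}\sqrt{\frac{3\pi}{R}} .$$

Since $2b\ge4$ and $1/R\le\eta/\log4$, this is less than $8\beta\sqrt\eta$.

Now suppose that $u_i<R/2$. Every class with a waypoint costs more than $R$ in every scenario. Hence $u_i$ is the mean cost of the class $\sigma_0$ without waypoints. Using $(y-s)_+\le y^2/(4s)$ for $s>0$, we get

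$$g_i\le E(C_{\sigma_0}-R)_+\le\frac{\operatorname{Var}C_{\sigma_0}}{4(R-u_i)}\le\frac{\beta^2u_i}{2R}.$$

Also $g_i\le u_i$. The geometric mean of the two bounds is $\beta u_i/\sqrt{2R}\le\beta\sqrt\eta\,u_i$.

The bound on link times follows from (5) and (6). □

**Remark 3.2** On a family of networks with $b(R)\le AR^{s}$, the relative gap is $O(\sqrt{\log R/R})$, uniformly in the size of the network and in the demands. Any uniform subexponential bound on $b$ makes it tend to zero. By Example 2.1, the order $\beta\sqrt\eta$ cannot be improved. On the event in (i), the unfairness of OD pair $i$ in the sense of [1] is at most $(1+\varepsilon)/(1-\varepsilon)$.

## 4 Information Bounds for General Plans

We now allow any classification, and we treat the arbitrary distributions of A2. Let $\bar H=EH^*$ be the *mean plan*, and define

$$M=\sum_\sigma E\Big[H_\sigma^*\log\frac{H_\sigma^*}{\bar H_\sigma}\Big], \tag{10}$$

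where classes with $\bar H_\sigma=0$ are omitted. The contribution of OD pair $i$ is $d_i$ times the mutual information between $\omega$ and the class of one randomly chosen driver of that pair. It can be bounded by counting.

**Lemma 4.1** *Suppose that each class has an integer size $k(\sigma)\ge0$, and that each OD pair has at most $m^k$ classes of size $k$, where $m\ge1$. Put $X=\sum_\sigma k(\sigma)\bar H_\sigma$. Then, for $0<\theta\le1/2$,*

$$M\le X\log(m/\theta)+2\theta V .$$

*Proof* The weights $w_\sigma=(1-\theta)(\theta/m)^{k(\sigma)}$ have sum at most one on each $\mathcal S_i$. From $H_\sigma^*\le d_i$ and Gibbs' inequality,

$$M\le\sum_i\sum_{\sigma\in\mathcal S_i}\bar H_\sigma\log\frac{d_i}{\bar H_\sigma}\le\sum_\sigma\bar H_\sigma\log\frac1{w_\sigma}.$$

It remains to use $-\log(1-\theta)\le2\theta$ and $\sum_id_i\le V$. □

### 4.1 Lipschitz Link Times

**Theorem 4.1** *Suppose that A1 holds. For every classification, the EV plan satisfies*

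$$L(H)\le E\langle t^H,v^H-v^*\rangle\le\beta\sqrt{2\,T(H)\,M}.$$

*Proof* Let $\sigma\in\mathcal S_i$ have $\bar H_\sigma>0$, and let $\nu_\sigma$ have density $H_\sigma^*/\bar H_\sigma$ with respect to $\mathcal P$. Then $M=\sum_\sigma\bar H_\sigma\mathrm{KL}(\nu_\sigma|\mathcal P)$.

Apply the entropy inequality $E_\nu f\le\mathrm{KL}(\nu|\mathcal P)+\log Ee^f$ to $f=-\lambda C_\sigma$, with $\lambda>0$. By (8),

$$E_{\nu_\sigma}C_\sigma\ge\frac{\mu_\sigma}{1+\lambda\beta^2/2}-\frac{\mathrm{KL}(\nu_\sigma|\mathcal P)}{\lambda}\ge\Big(1-\frac{\lambda\beta^2}{2}\Big)u_i-\frac{\mathrm{KL}(\nu_\sigma|\mathcal P)}{\lambda}.$$

Multiply by $\bar H_\sigma$ and sum. Since $\sum_id_iu_i=T(H)$,

$$T(H)-E\sum_\sigma H_\sigma^*C_\sigma\le\frac{\lambda\beta^2}{2}T(H)+\frac M\lambda .$$

Take the infimum over $\lambda$ and use (5). □

**Remark 4.1** The factor $T(H)$ can be replaced by a quantity that does not depend on the plan. Put $Y=E\langle t^H,v^H-v^*\rangle$. By Young's inequality, (5) and (6),

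$$T(H)=Y+T^*+E\langle t^H-t^*,v^*\rangle\le2Y+T^*+\tfrac12\Lambda E\|v^*\|^2 .$$

Thus $T(H)\le2T^*+\Lambda E\|v^*\|^2$ as soon as Theorem 3.1 or 4.1 gives $Y\le T(H)/4$.

### 4.2 BPR Times with Arbitrary Distributions

The logarithmic Sobolev inequality used above is not available for discrete distributions. Instead we replace the equilibrium by a sparse random sample of drivers, as in Maurey's empirical method [17]. We then make their classes independent of the scenario by altering a few links. This step uses Marton's coupling [18], whose short proof we recall.

**Lemma 4.2** *Let $\nu$ be a probability measure with $\nu\ll\mathcal P$. There is a pair $(\omega,\omega')$ with $\omega\sim\nu$, $\omega'\sim\mathcal P$ and*

$$E\sum_a\Pr\{\omega_a'\ne\omega_a\mid\omega\}^2\le2\,\mathrm{KL}(\nu|\mathcal P).$$

*Proof* Order the links. Let $f_a$ be the density of $\nu(d\omega_a\mid\omega_{<a})$ with respect to the marginal $\mathcal P_a$. Given $\omega$, draw the $\omega_a'$ independently, each according to a maximal coupling of these two measures. Given $(\omega_{<a},\omega'_{<a})$, the law of $\omega_a'$ is $\mathcal P_a$. Hence $\omega'\sim\mathcal P$.

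We have $\Pr\{\omega_a'\ne\omega_a\mid\omega\}=(1-1/f_a(\omega_a))_+$. Its conditional second moment, given $\omega_{<a}$, is

$$\int_{\{f_a>1\}}\frac{(f_a-1)^2}{f_a}\,d\mathcal P_a\le2\int(f_a\log f_a-f_a+1)\,d\mathcal P_a .$$

Sum over $a$ and use the chain rule for relative entropy. □

For $K\ge1$, let

$$T_K^*=E\sum_av_a^*t_a^*\,1_{\{v_a^*>K\}}$$

be the expected time spent on links whose equilibrium flow exceeds $K$.

**Theorem 4.2** *Suppose that A2 holds. For every classification and every $K\ge1$,*

$$L(\bar H)\le c\Big(\frac{K^qM}{T^*}\Big)^{1/3}T^*+c\,T_K^* . \tag{11}$$

*If the coefficients $\gamma_a$ are deterministic, then $L(\bar H)\le c\,(M/T^*)^{1/3}\,T^*$.*

*Proof* Put $\psi(v)=v+v^q$, so that $\psi(v)/\Lambda\le v\,t_a(v,\omega_a)\le\Lambda\psi(v)$. Fix $g\in(0,1]$.

*Step 1: Sampling.* Given $\omega$, let $N_r$ be independent Poisson variables with means $h_r^*/g$. Put $N_\sigma=\sum_{r\in\sigma}N_r$, and let $N=(N_\sigma)$ be the vector of class counts. Let $\hat v$ be the link flow of the route flow $(gN_r)$. Routes are simple, so given $\omega$, the variable $\hat v_a/g$ is Poisson with mean $v_a^*/g$.

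For real $k\ge2$ and $y,v\ge0$, Taylor's formula gives

$$y^k\le v^k+kv^{k-1}(y-v)+c_k\big(v^{k-2}(y-v)^2+|y-v|^k\big). \tag{12}$$

Suppose that $y/g$ is Poisson with mean $v/g$. Then $y$ has variance $gv$, and the usual bound on Poisson central moments gives $E|y-v|^k\le c_k((gv)^{k/2}+g^{k-1}v)$. Hence $Ey^k\le v^k+c_kg(v+v^k)$, with a larger $c_k$. Taking $k=2,q,2q$, we obtain

$$E\,B(\hat v,\omega)\le E\,Z+cgT^*, \tag{13}$$

$$E[\psi(\hat v_a)\mid\omega]\le c\,\psi(v_a^*),\qquad E[\psi(\hat v_a)^2\mid\omega]\le c\big(v_a^*+(v_a^*)^{2q}\big). \tag{14}$$

*Step 2: Information in the sample.* Let $\nu_N$ be the law of $\omega$ given $N$. Let $Q$ be the law of independent Poisson variables with means $\bar H_\sigma/g$. By the symmetry of mutual information,

$$E\,\mathrm{KL}(\nu_N|\mathcal P)=E\,\mathrm{KL}\big(\mathrm{law}(N|\omega)\,\big|\,\mathrm{law}(N)\big)\le E\,\mathrm{KL}\big(\mathrm{law}(N|\omega)\,\big|\,Q\big)=\frac Mg .$$

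The last equality holds because the relative entropy of Poisson laws with means $x$ and $y$ is $x\log(x/y)-x+y$.

*Step 3: Decoupling.* The vector $N$ takes countably many values. Apply Lemma 4.2 to each $\nu_N$. This produces $\omega'$ from $(\omega,N)$ and fresh randomness. Its conditional law given $N$ is $\mathcal P$, so $\omega'$ is independent of $N$. The numbers $\pi_a=\Pr\{\omega_a'\ne\omega_a\mid\omega,N\}$ satisfy

$$E\sum_a\pi_a^2\le2M/g . \tag{15}$$

They are unchanged by further conditioning on the route counts $N_r$.

We have $E[gN]=\bar H$, and the sampled route flow has class flows $gN$. Independence and the convexity of $W(\cdot,\omega')$ therefore give

$$E\,W(\bar H,\omega')\le E\,W(gN,\omega')\le E\,B(\hat v,\omega')\le E\,B(\hat v,\omega)+\Lambda E\sum_a\psi(\hat v_a)\pi_a . \tag{16}$$

*Step 4: Choice of $g$.* On links with $v_a^*>K$, use $\pi_a\le1$ and the first bound in (14). On the other links, the second bound in (14) is at most $cK^q\psi(v_a^*)$, and we use the Cauchy–Schwarz inequality with (15). Together with (13) and (16), this gives

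$$L(\bar H)\le c\Big(gT^*+\sqrt{K^qT^*M/g}+T_K^*\Big).$$

If $0<K^qM\le T^*$, take $g=(K^qM/T^*)^{1/3}$. If $M=0$, let $g\downarrow0$. If $K^qM>T^*$, use the route flow $Eh^*$ in (4). Jensen's inequality then gives $L(\bar H)\le\Lambda\sum_a\psi(Ev_a^*)\le cT^*$. This proves (11).

If the $\gamma_a$ are deterministic, $\psi(\hat v_a)$ may be replaced by $\hat v_a$ in (16). Since $E[\hat v_a^2\mid\omega]\le2\psi(v_a^*)$, the Cauchy–Schwarz inequality applies to all links. The factor $K^q$ and the term $T_K^*$ then disappear. □

**Corollary 4.1** *Suppose that A2 holds. For the $R$-waypoint classes and every $K\ge1$,*

$$L(\bar H)+E\sum_a|v_a^{\bar H}-v_a^*|^q\le c\Big(\frac{K^q\log(6R\,b(R))}{R}\Big)^{1/3}T^*+c\,T_K^* .$$

*If the $\gamma_a$ are deterministic, this holds with $K=1$ and without the last term.*

*Proof* In Lemma 4.1, let $k(\sigma)$ be the number of waypoints, $m=b(R)$ and $\theta=1/(2R)$. Then $X\le V/R$, so $M\le T^*\log(6R\,b(R))/R$. Apply Theorem 4.2 and (6). □

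Random demands can be served in the proportions of a plan computed for their means.

**Corollary 4.2** *Let the demands $D_i\ge0$ be independent of each other and of $\omega$, with $ED_i=d_i$ and $\operatorname{Var}D_i\le\kappa d_i$. Under A2, assume also that $\kappa\le1$ and $E|D_i-d_i|^q\le\kappa(d_i+d_i^q)$. Given a plan $H$, assign the flow $(D_i/d_i)h_r^H(\omega)$ to each $r\in\mathcal R_i$. Its expected potential exceeds that of the equilibrium for $(D,\omega)$ by at most*

$$L(H)+\tfrac12\Lambda\kappa\,T(H)\ \ \text{under A1},\qquad L(H)+c\,\kappa\,T(H)\ \ \text{under A2}.$$

*The bounds (6) hold for these two flows, with this quantity in place of $L(H)$.*

*Proof* The optimal potential is convex in the demands, so its expectation is at least $E\,Z(\omega)$. Given $\omega$, the new flow on link $a$ is $y_a=\sum_is_{ia}D_i$ with $s_{ia}\in[0,1]$. It has mean $v_a^H$ and variance at most $\kappa v_a^H$.

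Under A1, the conditional expected potential of the link therefore increases by at most $\frac12\Lambda\kappa v_a^H$. Under A2, Rosenthal's inequality [16, Chap. 15] gives

$$E\big[|y_a-v_a^H|^q\mid\omega\big]\le c\Big((\kappa v_a^H)^{q/2}+\sum_is_{ia}^qE|D_i-d_i|^q\Big)\le c\,\kappa\,\psi(v_a^H).$$

By (12), the increase is then at most $c\kappa\psi(v_a^H)$. Now sum over the links. The proof of (6) applies to any feasible flow. □

## 5 Locality of TEP under Uncertainty

Under a waypoint plan, the reaction of the traffic may still depend on distant links. In this section we choose classes for which it cannot. We assume that every $\mathcal R_i$ contains all simple paths of its OD pair.

**Definition 5.1** Partition the nodes into *zones*. A link is *crossing* if its ends lie in different zones. Two routes of an OD pair belong to the same *zone class* if they have the same sequence of crossing links.

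**Lemma 5.1** *For any plan on the zone classes, $v^H$ is deterministic on the crossing links. Inside a zone, $v^H$ and $t^H$ depend only on the $\omega_a$ of the links inside that zone.*

*Proof* A class prescribes the crossing links, and hence the first and last node of every visit to a zone. A route of the class is obtained by choosing, in each zone, node-disjoint paths that join these prescribed pairs. Different zones have no common node, so their choices can be combined freely.

The link incidence vectors of a class thus form a Cartesian product over the zones, with fixed entries on the crossing links. Convex hulls and weighted sums preserve this structure, so the feasible link flows of (4) have it too. The potential and the squared norm are sums over links. The minimization therefore splits into one problem for each zone. □

**Theorem 5.1** *Suppose that all simple paths are available. Let $\ell\ge2$ be even, and put*

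$$\zeta=\frac{4\log^2(\ell\,b(\ell))}{\ell}.$$

*There is a deterministic partition into zones, each contained in a ball of radius $\ell-1$, whose zone classes have the following properties.*

(i) *Under A1, the EV plan satisfies*
$$L(H)\le\beta\sqrt{2\zeta}\;T(H),\qquad E\|t^H-t^*\|^2\le2\Lambda\beta\sqrt{2\zeta}\;T(H).$$

(ii) *Under A2, the mean plan satisfies, for every $K\ge1$,*
$$L(\bar H)+E\sum_a|v_a^{\bar H}-v_a^*|^q\le c\,(K^q\zeta)^{1/3}\,T^*+c\,T_K^* .$$
*If the $\gamma_a$ are deterministic, this holds with $K=1$ and without the last term.*

*In both cases, the flow and time of the plan on a link depend only on disruptions within distance $2\ell$, and the flows in different zones are independent.*

*Proof* We use the random partition of Calinescu, Karloff and Rabani [19], analyzed as by Mendel and Naor [20]. Order the nodes uniformly at random. Independently, choose $\rho$ uniformly from $\{1,3,\dots,\ell-1\}$. Assign each node $y$ to the first node of $U(y,\rho)$. The nodes assigned to the same node form a zone.

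If the first node of $U(x,\rho+1)$ lies in $U(x,\rho-1)$, then $x$ and all its neighbors lie in one zone. Write $b=b(\ell)$. By the inequality of arithmetic and geometric means, this event has probability

$$\frac2\ell\sum_\rho\frac{|U(x,\rho-1)|}{|U(x,\rho+1)|}\ge|U(x,\ell)|^{-2/\ell}\ge1-\frac{2\log b}{\ell}.$$

So each link is crossing with probability at most $2\log b/\ell$. Hence we can fix a partition for which

$$X:=\sum_{a\ \text{crossing}}Ev_a^*\le\frac{2\log b}{\ell}\,V .$$

A link that leaves a given zone has both ends in a fixed ball of radius $\ell$, so there are at most $b^2$ such links. Apply Lemma 4.1 with $k(\sigma)$ the number of crossing links, $m=b^2$ and $\theta=1/\ell$. Since $b,\ell\ge2$,

$$M\le\frac{2\log b\,\log(\ell b^2)+2}{\ell}\,V\le\zeta V .$$

The assertions now follow from Theorems 4.1 and 4.2, Proposition 2.1 and Lemma 5.1. □

**Remark 5.1** Under polynomial growth, the relative loss in (i) is $O(\log\ell/\sqrt\ell)$. Only the logarithm can be improved. Indeed, take $m=2$ and $R=2\ell$ in Example 2.1. Every branch then contains a crossing link, so the zone classes are single routes and (7) applies.

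**Remark 5.2** The proof needs only a partition that is crossed by little traffic and has few exits per zone. A planar network with $n$ nodes and bounded degree can be divided into zones of at most $s$ nodes with $O(n/\sqrt s)$ crossing links [21]. If the mean link flows are bounded, Lemma 4.1 gives $M=O(n\log s/\sqrt s)$ for $s\ge2$, with no condition on growth.

The last example shows that some condition on the network is necessary, both for waypoint plans and for locality.

**Example 5.1** The nodes are the pairs $(j,z)$ with level $0\le j\le2n$ and label $z\in\{0,1\}^n$. Whenever $1\le j\le n$ and the labels $z,z'$ agree outside coordinate $j$, there is a link $a$ and a mirror link $a^\dagger$:

$$a:\ (j-1,z)\to(j,z'),\qquad a^\dagger:\ (2n-j,z')\to(2n-j+1,z).$$

Put $(a^\dagger)^\dagger=a$. This is a butterfly followed by its mirror image, and every node has degree at most four. For each $z$, the demand from $(0,z)$ to $(2n,z)$ is $2$. Let $t_a=\frac32+y_a+v_a$, with $y_a$ independent and uniform on $[-\frac12,\frac12]$. These link times can be written in the form of either A1 or A2.

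There is exactly one path from a node at level $0$ to a node at level $n$. Every route is therefore its own mirror image. Each feasible flow satisfies $v_a=v_{a^\dagger}$ and $\sum_av_a=|\mathcal A|$, and so

$$B(v,\omega)=2|\mathcal A|+\sum_a\Big(y_av_a+\tfrac12(v_a-1)^2\Big). \tag{17}$$

The first half of the network consists of switches with two straight and two diagonal links. In each switch, put flow $1+\theta$ on the straight links and $1-\theta$ on the diagonal links, where $\theta\in[-1,1]$ may vary from switch to switch. Copy this flow to the mirror links. Every node has throughput $2$, so a path decomposition of the first half shows that the flow is feasible.

Let $Y$ be the corresponding signed sum of the eight $y_a$ of a switch and its mirror. Compared with $\theta=0$, the potential changes by $\theta Y+4\theta^2$. The choice $\theta=-Y/8$ is admissible and gives an expected change of $-1/24$. Hence

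$$E\,Z\le2|\mathcal A|-|\mathcal A|/192 . \tag{18}$$

Fix $\ell$ and take $n\ge16(\ell+1)$. Call a link *far* if both its ends are more than $\ell$ levels from level $n$. At most $|\mathcal A|/16$ links are not far. For any flow, the expected summand in (17) is at least $-\frac12Ey_a^2=-1/24$. These links therefore contribute at least $-|\mathcal A|/384$ in total.

Consider a square-integrable random vector $w$ with the following property:

$$w_a\ \text{is independent of}\ y_{a^\dagger}\ \text{for every far link }a. \tag{19}$$

This holds if $w_a$ depends only on disruptions within distance $\ell$ of $a$. It also holds for $w=v^H$ under any $R$-waypoint plan with $R\le\ell$, because the waypoints determine all far links of a route.

If $w$ is feasible, then $Ey_aw_a=Ey_aw_{a^\dagger}=0$ on the far links. By (17) and (18),

$$E\,B(w,\omega)-E\,Z\ge|\mathcal A|/384\ge E\,Z/768 .$$

Whether or not $w$ is feasible, (17)–(19) give

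$$\sum_{a\ \text{far}}E\,y_{a^\dagger}(v_a^*-w_a)=\sum_{a\ \text{far}}E\,y_av_a^*\le-|\mathcal A|/384 .$$

By the Cauchy–Schwarz inequality, $E\|v^*-w\|^2\ge12|\mathcal A|/384^2$. On this family, no fixed waypoint spacing and no fixed radius of information makes the relative error arbitrarily small.

Two questions remain open. We do not know whether the exponent $1/3$ in Theorem 4.2 can be raised to $1/2$ for discrete distributions. Our proofs also rely on additive route costs, and they do not cover the general nonadditive model of [1].
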